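# Quantization of Arbitrary Measures at Rate 1/n: A Koksma Inequality without Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Korba and Slepčev (2022) proved that every probability measure on $[0,1]^d$ can be approximated by $n$ equally weighted points with Maximum Mean Discrepancy (MMD) of order $(\log n)^{(3d+1)/2}/n$, for kernels of smoothness at least $d$. We show that the sharp rate under their hypotheses is $1/n$. This includes the critical Sobolev kernel of order $d$, to which vector balancing in ellipsoids does not apply. The bound follows from a scale-invariant inequality of Koksma type, with no logarithmic factor, that holds for every probability measure on $\mathbb R^d$. The points lie in the support of the target and do not depend on the kernel. On the cube, they integrate all the spaces $W^{d,p}$, $p>1$, at rate $1/n$. The proof combines deterministic multiscale error diffusion with a packing estimate for the holes of a point set. We also improve the MMD and Kernel Stein Discrepancy bounds of Xu et al. for unbounded targets, and prove lower bounds.

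## 1. Introduction

Many methods in computational statistics replace a distribution $\pi$ by an empirical measure $\mu_n=\frac1n\sum_{i=1}^n\delta_{x_i}$. Independent samples give integration errors of order $n^{-1/2}$, and carefully placed points do better. On the line, Koksma's inequality shows that quantiles of any $\pi$ integrate functions of bounded variation with error $O(1/n)$. In higher dimension, the Koksma–Hlawka inequality loses powers of $\log n$.

Xu et al. (2022, Theorem 5.1) used the latter inequality to bound the best MMD attainable by $n$ particles on $[0,1]^d$. They obtained $(\log n)^{d-1}/n$ for Lebesgue measure and $(\log n)^{(3d+1)/2}/n$ for general targets. We replace the Hardy–Krause variation by an isotropic variation, for which the one-dimensional rate holds in every dimension. The resulting bounds have the form $(\log n)^b/n$, with the following exponents.

| Setting | $b$ in Xu et al. | $b$ here |
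|---|---|---|
| MMD, any target on $[0,1]^d$, Assumption 1 or 2 | $(3d+1)/2$ | $0$ (sharp) |
| MMD, exponential tails, Assumption 2 | $(5d+1)/2$ | $d/2$ (sharp) |
| MMD, exponential tails, Assumption 1 | $(5d+1)/2$ | $d$ |
| KSD, derivatives of the potential growing like $\lVert x\rVert^m$ | $3d+m+1/2$ | $m+d/2$ |

Section 2 defines the discrepancies and the variation, and Section 3 reviews earlier results. Section 4 describes the construction. Section 5 contains the quantization theorems. The remaining proofs are in the appendices.

**Notations.** Cubes are axis-parallel, with side $\ell(Q)$ and volume $|Q|$. Dyadic cubes are products of intervals $[a,b)$, and those of level $j$ have side $2^{-j}$. For a signed measure $\sigma$, we write $\sigma(f)=\int f\,d\sigma$. Its variation measure is $|\sigma|$, with total mass $\|\sigma\|$. The space of polynomials of degree at most $d-1$ is $\mathcal P$, and $M=\dim\mathcal P$. We write $H^d=W^{d,2}$ and identify Sobolev functions with their continuous representatives. Unless stated otherwise, $C$ and $C_d$ depend only on $d$.

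## 2. Background

### 2.1. MMD and KSD

For a kernel $k$ with reproducing kernel Hilbert space $\mathcal H_k$,
$$\mathrm{MMD}(\pi,\mu)=\sup_{\|f\|_{\mathcal H_k}\le1}|\pi(f)-\mu(f)|.$$
If $\pi\propto e^{-U}$, the space of the Stein kernel $k_\pi$ consists of the functions
$$f=\nabla\cdot g-\nabla U\cdot g,\qquad g\in\mathcal H_k^d.\tag{1}$$
The norm of $f$ is the least norm of such a $g$. Under the Stein identity $\pi(f)=0$, the Kernel Stein Discrepancy $\mathrm{KSD}(\mu|\pi)$ is the MMD for $k_\pi$.

### 2.2. A Scale-Invariant Variation

For a bounded continuous $f:\mathbb R^d\to\mathbb R$, put
$$\omega(f,B)=\inf_{p\in\mathcal P}\frac1{|B|}\int_B|f-p|,\qquad f^\sharp(y)=\sup_{B\ni y}\frac{\omega(f,B)}{|B|},$$
where $B$ ranges over open cubes. This is the maximal function of Calderón (1972) and DeVore & Sharpley (1984). Define
$$\mathcal V(f)=\|f\|_\infty+\int_{\mathbb R^d}f^\sharp(y)\,dy.$$
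Translations and dilations of the variable leave $\mathcal V$ unchanged, and $\mathcal V(1)=1$.

The integral measures the derivatives of order $d$ in the real Hardy space, the usual substitute for $L^1$ (Miyachi, 1990). We will not need this characterization. We use only that $\mathcal V$ is controlled by the $W^{d,p}$ norm, $p>1$, on functions with a fixed compact support (Lemma A.5).

## 3. Related Work

**Star discrepancy.** Aistleitner, Bilyk & Nikolov (2018) proved the star-discrepancy bound $(\log n)^{d-1/2}/n$ for arbitrary measures. Inserting it in the proof of Xu et al. lowers their exponent to $d-1/2$. That route cannot remove the logarithm for $d\ge2$ (Roth, 1954). For $d\ge3$, Ullrich (2026) shows that the worst measure requires exponent at least $d-1$, up to iterated logarithms, even with real weights.

**Coresets and vector balancing.** Kernel coresets (Phillips & Tai, 2020) and kernel thinning (Dwivedi & Mackey, 2024) reach $1/n$ up to logarithms for suitable kernels. Tai (2022) removes the logarithm for Gaussian kernel density estimates in the uniform norm. Balancing in ellipsoids (Banaszczyk, 1990), or the solution of the Komlós conjecture (Guo, Fang & Lu, 2026), gives MMD of order $1/n$ when the features lie in an ellipsoid with square-summable semi-axes. This covers smooth kernels, but not the Sobolev kernel of order $d$ allowed by Xu et al.; see Remark 5.2.

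**Regular targets and free weights.** Optimal Sobolev rates are known for uniform measures (Brandolini et al., 2014; Ercan, 2026) and for densities on the cube bounded above and below (arXiv:2612.19842, Appendix I). Thus the Lebesgue case of our MMD bound is not new. Colasanto et al. (2026) obtain sharp rates for power kernels and Ahlfors regular targets. Neumayer, Schäfer & Ullrich (2026) study general kernels with positive, unequal weights.

**Atomization in the plane.** Yulmukhametov (1985) splits a planar measure into unit masses carried by nearly square rectangles of bounded overlap; see also Lyubarskii & Malinnikova (2001). Placing a point at each centre of mass gives a bound without logarithms for $d=2$, with points that may leave the support. This is the closest precursor we know. In general dimension higher moments must be matched, and a bounded number of equal atoms cannot always match them.

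**Borrowed techniques.** Reducing the number of fractional variables by linear algebra goes back to Beck & Fiala (1981) and Bárány & Grinberg (1981). Litterer & Lyons (2012) use such reductions locally, with polynomial moments. Passing errors to variables not yet rounded is the principle of error diffusion (Floyd & Steinberg, 1976) and sigma-delta modulation (Daubechies & DeVore, 2003). Lemma A.3 is a form of the standard packing argument for porous sets, and Lemma A.4 is Carleson's embedding. The passage from signs to integer weights follows Lovász, Spencer & Vesztergombi (1986). Our contribution is a scheme that combines these tools on an arbitrary point set with no loss in the number of scales.

## 4. Multiscale Error Diffusion

The quantization results rest on the following balancing theorem.

**Theorem 4.1.** *For any $x_1,\dots,x_N\in\mathbb R^d$ there are signs $\varepsilon_i\in\{-1,1\}$ such that every bounded continuous $f$ satisfies*
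$$\Big|\sum_{i=1}^N\varepsilon_if(x_i)\Big|\le C_d\,\mathcal V(f).$$

We describe the signs here and prove the bound in Appendix B. Two copies of a point can be given opposite signs and discarded. After a translation and a dilation, we may therefore assume that the points form a nonempty set $P\subset Q_0=[0,1)^d$.

**Good and bad cubes.** Let $A$ and $q_0$ be the constants of Lemma A.1. Fix an integer $q\ge q_0$, depending only on $d$, such that
$$AM(q+1)\le L,\qquad L:=2^{qd}.\tag{2}$$
A dyadic cube of side at most $1$ is *occupied* if it meets $P$. It is *full* if all $L$ of its subcubes $q$ levels below are occupied. Let $Q^+=Q+\ell(Q)e_1$ be the forward neighbour of $Q$. An occupied cube $Q$ is *good* if $Q^+$ is full, and *bad* otherwise.

Choose $J\ge1$ so that each cube of level $J$ contains at most one point. Then $Q_0$ and all occupied cubes of level at least $J$ are bad.

**Passing an error forward.** For an occupied cube $R$, let $\nu_R$ be the probability measure on $P\cap R$ obtained by starting with unit mass at $R$ and repeatedly dividing it equally among occupied children. For a good cube $Q$, let $R_1,\dots,R_L$ be the subcubes of $Q^+$ that are $q$ levels below, and set
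$$\gamma_Q=\frac{AM}{L}\sum_{l=1}^L\nu_{R_l},\qquad \|\gamma_Q\|=AM.$$
By Lemma A.1, for each signed measure $\rho$ on $Q$ with $\|\rho\|\le M$ there is a signed measure $\lambda_Q$ on $P\cap Q^+$ with
$$|\lambda_Q|\le\gamma_Q,\qquad(\rho+\lambda_Q)(p)=0\quad\text{for all }p\in\mathcal P.\tag{3}$$

**Algorithm 1.** Start with $z_x=0$ for $x\in P$, and identify $z$ with $\sum_xz_x\delta_x$. Visit the occupied cubes of level at most $J$ in increasing order of $b(Q)=\sup_{y\in Q}y\cdot e_1$, taking smaller cubes first in a tie. Children are thus visited before their parent. At a cube $Q$, do the following.

1. **Collect.** If $Q$ has level $J$, let $I_Q=P\cap Q$. Otherwise let $I_Q$ be the union of the sets $O_R$ over its occupied children $R$.
2. **Reduce.** Change $(z_x)_{x\in I_Q}$ within $[-1,1]^{I_Q}$, preserving $\sum_{x\in I_Q}z_xp(x)$ for all $p\in\mathcal P$, until $F_Q=\{x\in I_Q:|z_x|<1\}$ has at most $M$ elements.
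3. **If $Q$ is bad,** put $O_Q=F_Q$ and $\lambda_Q=0$.
4. **If $Q$ is good,** put $O_Q=\emptyset$ and round each $z_x$, $x\in F_Q$, to a nearest sign. Let $\rho$ be the change made by this rounding. Add to $z$ the measure $\lambda_Q$ from (3), taking $\lambda_Q=0$ if $\rho=0$.

Finally, round the values on $O_{Q_0}$ to nearest signs and return $\varepsilon=z$.

Step 2 is possible because more than $M$ fractional coordinates admit a nonzero direction preserving the $M$ moments. One follows that direction until a coordinate reaches $\pm1$, and repeats.

Without Step 4, fractional variables could survive in every cube at every scale, and each scale would add to the error. With it, they survive only in bad cubes. Each bad cube lies next to a hole of comparable size, so the total volume of the bad cubes, over all scales, is bounded.

## 5. MMD and KSD Quantization

We use the two assumptions of Xu et al. Differentiability of a kernel is understood as in Steinwart & Christmann (2008, Definition 4.35), the setting of the result their proof invokes.

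**Assumption 1.** For $|\alpha|\le d$, the derivatives $\partial_x^\alpha\partial_y^\alpha k$ exist, are continuous, and are bounded on the diagonal.

**Assumption 2.** We have $k(x,y)=\eta(x-y)$ with $\eta\in C(\mathbb R^d)\cap L^1(\mathbb R^d)$ and $\hat\eta(\xi)\le C_k(1+\|\xi\|^2)^{-d}$.

Under Assumption 1, $\|\partial^\alpha f\|_\infty\le C_k\|f\|_{\mathcal H_k}$ for $|\alpha|\le d$ (Steinwart & Christmann, 2008, Corollary 4.36). Under Assumption 2, the Fourier formula for the norm of $\mathcal H_k$ gives $\|f\|_{H^d(\mathbb R^d)}\le C_{k,d}\|f\|_{\mathcal H_k}$. In both cases there is a constant $A_k$ such that
$$\|f\|_{H^d(K)}\le A_k\|f\|_{\mathcal H_k}\quad\text{for every unit cube }K.\tag{4}$$

**Theorem 5.1.** *Let $\pi$ be any Borel probability measure on $\mathbb R^d$, and let $n\ge1$. There are points $x_1,\dots,x_n\in\operatorname{supp}\pi$, not necessarily distinct, such that*
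$$\Big|\int f\,d\pi-\frac1n\sum_{i=1}^nf(x_i)\Big|\le\frac{C_d}{n}\,\mathcal V(f)\tag{5}$$
*for every bounded continuous $f$. If $\pi$ is supported in $[0,1]^d$, these same points satisfy:*

- *for every $1<p<\infty$ and every $f\in W^{d,p}((0,1)^d)$,*
$$|\pi(f)-\mu_n(f)|\le\frac{C_{d,p}}{n}\,\|f\|_{W^{d,p}((0,1)^d)};\tag{6}$$
- *for every kernel satisfying Assumption 1 or Assumption 2,*
$$\mathrm{MMD}(\pi,\mu_n)\le\frac{C_dA_k}{n}.\tag{7}$$

*Proof.* Let $C_0$ be the constant of Theorem 4.1. Taking $f=1$ there gives $|\sum_i\varepsilon_i|\le C_0$. If $N$ is even, we can therefore flip at most $C_0/2$ signs to obtain $\sum_i\varepsilon_i=0$. The new signs satisfy Theorem 4.1 with constant $2C_0$.

Suppose first that $n\pi$ has finite support and weights in $2^{-j}\mathbb Z$, with $j\ge1$. Its total mass is an integer, so an even number of weights are odd multiples of $2^{-j}$. Give the corresponding atoms signs as above, and add $2^{-j}\varepsilon_i$ to their weights. The new weights are nonnegative, lie in $2^{-(j-1)}\mathbb Z$, and sum to $n$. The integral of $f$ changes by at most $2^{-j}\cdot2C_0\mathcal V(f)$. After $j$ such steps all weights are integers, and (5) holds with constant $2C_0$.

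For general $\pi$, choose measures $\pi_j$ of this kind, supported in $\operatorname{supp}\pi$ and converging weakly to $\pi$. Let $x_1^j,\dots,x_n^j$ be their points. Pass to a subsequence and relabel so that $x_i^j\to x_i\in\operatorname{supp}\pi$ for $i\le n'$, while $\|x_i^j\|\to\infty$ for $i>n'$.

Fix $\chi\in C_c^\infty((-1,1)^d)$ with $\chi(0)=1$. By Lemma A.5, $\mathcal V(\chi)<\infty$. Apply the bound for $\pi_j$ to $\chi(\cdot/R)$, and let $j\to\infty$ and then $R\to\infty$. Scale invariance gives $n-n'\le2C_0\mathcal V(\chi)$. Choose $x_i\in\operatorname{supp}\pi$ arbitrarily for $i>n'$. For every bounded continuous $f$, passing to the limit gives
$$\Big|n\pi(f)-\sum_{i=1}^nf(x_i)\Big|\le2C_0\mathcal V(f)+2(n-n')\|f\|_\infty.$$
This proves (5).

A function in $W^{d,p}((0,1)^d)$ has an extension of comparable norm supported in $[-1,2]^d$ (Stein, 1970, Chapter VI, followed by a cutoff). Hence (5) and Lemma A.5 give (6). Taking $p=2$ and using (4) gives (7). ∎

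**Remark 5.2 (What ellipsoid balancing gives).** Assumption 1 could be read more weakly, as requiring only that $\phi(x)=k(x,\cdot)$ have continuous derivatives $\partial^\alpha\phi$ for $\alpha\in\{0,1\}^d$. The rate $1/n$ then follows from known results, with points depending on $k$. Indeed, on the cube,
$$f(x)^2\le2^d\sum_{\alpha\in\{0,1\}^d}\|\partial^\alpha f\|_{L^2}^2=\langle f,Tf\rangle_{\mathcal H_k},\qquad T=2^d\sum_{\alpha\in\{0,1\}^d}\int\partial^\alpha\phi\otimes\partial^\alpha\phi .$$
So the features lie in the image of the unit ball under $T^{1/2}$, and $\operatorname{tr}T<\infty$. Any finite family in this ellipsoid has a signed sum of norm at most a constant times $\sqrt{\operatorname{tr}T}$ (Banaszczyk, 1990). Apply this to $k+1$, which also controls $\sum_i\varepsilon_i$, and round as above.

This argument cannot cover Assumption 2. Containment in such an ellipsoid forces the square roots of the Mercer eigenvalues to be summable. For $\mathcal H_k=H^d$ and Lebesgue measure on the cube, these square roots are of order $1/j$.

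We next consider MMD for unbounded targets. Let $K$ range over the cubes $a+[0,1)^d$, $a\in\mathbb Z^d$, with $\pi(K)>0$, and put $\theta_K=\min\{1,n\pi(K)\}$. The next two results are proved in Appendix C.

**Proposition 5.3.** *Suppose that $\mathcal H_k$ consists of continuous functions, and that numbers $w_K>0$ satisfy $\sum_Kw_K^{-2}\|f\|_{H^d(K)}^2\le\|f\|_{\mathcal H_k}^2$ for all $f\in\mathcal H_k$. Then there are $n$ points in $\operatorname{supp}\pi$ with*
$$\mathrm{MMD}(\pi,\mu_n)\le\frac{C_d}{n}\Big(\sum_Kw_K^2\theta_K\Big)^{1/2},$$
*provided the sum is finite. Under Assumption 2, one can take $w_K$ constant for every $\pi$.*

**Theorem 5.4.** *Suppose that $\pi(\|x\|\ge t)\le c_1e^{-c_2t}$ for all $t\ge0$, with $c_2>0$. In each case below, for every $n\ge2$ there are $n$ points satisfying the stated bound, with $C$ depending on $d$, $k$ and $\pi$.*

1. *Under Assumption 2, $\mathrm{MMD}(\pi,\mu_n)\le C(\log n)^{d/2}/n$.*
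2. *Under Assumption 1, $\mathrm{MMD}(\pi,\mu_n)\le C(\log n)^{d}/n$.*
3. *Let $k$ be Gaussian and $\pi\propto e^{-U}$, where $U$ is smooth and $|\partial^\beta U(x)|\le c_3(1+\|x\|)^m$ for $1\le|\beta|\le d+1$, with $m\ge0$. Then $\mathrm{KSD}(\mu_n|\pi)\le C(\log n)^{m+d/2}/n$.*

The following lower bounds, proved in Appendix D, allow points anywhere in $\mathbb R^d$.

**Proposition 5.5.**

1. *Let $\hat\eta(\xi)=(1+\|\xi\|^2)^{-d}$. Let $T_n$ be the number of cubes $K$ with $n\pi(K)\ge1$. Suppose that on each of them $\pi$ has a density whose supremum is at most $\Lambda$ times its infimum. Then every $\mu_n$ satisfies $\mathrm{MMD}(\pi,\mu_n)\ge c_{d,\Lambda}\sqrt{T_n}/n$.*
2. *Let $k$ be Gaussian and $\pi=(1-t)\delta_0+t\delta_{e_1}$, with $0\le t\le1$. Then every $\mu_n$ satisfies $\mathrm{MMD}(\pi,\mu_n)\ge c_{k,d}\operatorname{dist}(nt,\mathbb Z)/n$.*

For the kernel in part 1, the upper and lower bounds match in the following cases.

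- For Lebesgue measure on the cube, the optimal error is of order $1/n$.
- For a density proportional to $e^{-\|x\|}$, it is of order $(\log n)^{d/2}/n$.
- For a density proportional to $(1+\|x\|)^{-s}$, $s>d$, it is of order $n^{-1+d/(2s)}$, since $T_n$ and $\sum_K\theta_K$ are both of order $n^{d/s}$.

Part 2, with $t=1/2$ and $n$ odd, shows that (7) is also sharp for the Gaussian kernel, which satisfies both assumptions.

## 6. Conclusion

Under the hypotheses of Xu et al., the worst-case quantization error on the cube is of exact order $1/n$. One point set attains it for all admissible kernels and all the spaces $W^{d,p}$, $p>1$. We have not optimized the dependence on $d$, and we do not claim that parts 2 and 3 of Theorem 5.4 are sharp. The results bound the global minima of the MMD and KSD objectives, but do not show that gradient descent reaches them. We leave open whether (6) holds for $p=1$ in every dimension.

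## A. Lemmas

**Lemma A.1.** *There are constants $A$ and $q_0\ge1$, depending only on $d$, with the following property. Let $q\ge q_0$, divide $Q^+$ into $L=2^{qd}$ equal cubes $R_l$, and let $\nu_l$ be any probability measure on $R_l$. For every signed measure $\rho$ on $Q$, there are numbers $c_l$ with $|c_l|\le A\|\rho\|/L$ such that $\rho+\sum_lc_l\nu_l$ annihilates $\mathcal P$.*

*Proof.* Rescale so that $Q=[0,1)^d$. Let $v:\mathbb R^d\to\mathbb R^M$ list an $L^2(Q^+)$-orthonormal basis of $\mathcal P$. Put $v_l=\nu_l(v)$ and $G=L^{-1}\sum_lv_lv_l^\top$.

On $R_l$ we have $\|v-v_l\|\le C2^{-q}$. Since $\int_{Q^+}vv^\top=I$, it follows that $\|G-I\|\le C2^{-q}\le1/2$ for $q\ge q_0$. Set
$$c_l=-L^{-1}v_l^\top G^{-1}\rho(v).$$
Then $\sum_lc_lv_l=-\rho(v)$. The bound holds with $A=2\sup_{Q\cup Q^+}\|v\|^2$, which does not depend on $q$. ∎

**Lemma A.2.** *For every $x\in P$ and every dyadic $S\subseteq Q_0$,*
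$$\sum_{Q\text{ good}}\gamma_Q(\{x\})\le1,\qquad\sum_{Q\text{ good},\ Q^+\supseteq S}\gamma_Q(S)\le1+qAM.$$

*Proof.* We may assume that $S$ is occupied. Let $s$ be its level and $S_j$ its ancestor of level $j$. Let $\mathcal J$ be the set of $j<s$ for which $S_j$ is full.

A good cube $Q$ of level $j\le s-q$ has $\gamma_Q(S)>0$ only if $Q^+=S_j$. In that case $j\in\mathcal J$ and
$$\gamma_Q(S)=\frac{AM}{L}\,\nu_{S_{j+q}}(S)=\frac{AM}{L}\prod_{i=j+q}^{s-1}\frac1{c(S_i)},$$
where $c(\cdot)$ counts occupied children. A full cube has at least two occupied children. If $j$ is the $t$-th largest element of $\mathcal J$, then at least $t-q$ elements of $\mathcal J$ are at least $j+q$. The product is therefore at most $\min\{1,2^{q-t}\}$. Summing over $t$ and using (2),
$$\sum_{Q\text{ good},\ \operatorname{level}(Q)\le s-q}\gamma_Q(S)\le\frac{AM(q+1)}{L}\le1.$$
For the first claim, take $S\ni x$ of level $J+q$. For the second, each of the at most $q$ remaining levels contributes at most $AM$. ∎

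**Lemma A.3.** *For every dyadic cube $S$ of side at most $1$, $\ \sum_{Q\subseteq S,\ Q\text{ bad}}|Q|\le C|S|$.*

*Proof.* For each bad $Q$, choose a dyadic subcube of $Q^+$ of side $2^{-q}\ell(Q)$ that misses $P$. Let $E_Q$ be the concentric cube with half that side. Since $Q$ meets $P$, every $y\in E_Q$ satisfies
$$2^{-q-2}\ell(Q)\le\operatorname{dist}_\infty(y,P)\le2\ell(Q).$$
A given $y$ can thus belong to sets $E_Q$ from at most $q+4$ levels. Within one level, these sets are disjoint. If $Q\subseteq S$, then $E_Q\subset S\cup S^+$. Hence
$$\sum_{Q\subseteq S,\ Q\text{ bad}}|Q|=2^{(q+1)d}\sum_{Q\subseteq S,\ Q\text{ bad}}|E_Q|\le2^{(q+1)d}(q+4)\cdot2|S|.\qquad∎$$

For a dyadic cube $R$, let $R^*$ be the concentric open cube of side $5\ell(R)$, and write $\omega_R=\omega(f,R^*)$.

**Lemma A.4.** *Let $a_R\ge0$ be indexed by the dyadic subcubes of $Q_0$. If $\sum_{R\subseteq S}a_R|R|\le D|S|$ for every such subcube $S$, then $\sum_Ra_R\omega_R\le5^dD\int f^\sharp$.*

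*Proof.* Put $g_R=\inf_Rf^\sharp$, so that $\omega_R\le5^d|R|g_R$. For $t>0$, the maximal cubes with $g_R>t$ are disjoint and lie in $\{f^\sharp>t\}$. Applying the hypothesis to each gives
$$\sum_{R:\,g_R>t}a_R|R|\le D\,|\{f^\sharp>t\}|.$$
Integrate over $t$. ∎

**Lemma A.5.** *If $1<p<\infty$ and $f\in W^{d,p}(\mathbb R^d)$ is supported in $[-1,2]^d$, then $\mathcal V(f)\le C_{d,p}\|f\|_{W^{d,p}}$.*

*Proof.* The Sobolev embedding bounds $\|f\|_\infty$. The Poincaré inequality of order $d$ gives
$$\omega(f,B)\le C\,\ell(B)^d\,\frac1{|B|}\int_B|\nabla^df|.$$
Since $\ell(B)^d=|B|$, the function $f^\sharp$ is at most $C$ times the Hardy–Littlewood maximal function of $|\nabla^df|$. Hölder's inequality and the maximal theorem bound its integral over $[-4,4]^d$.

If $\|y\|_\infty>4$, a cube containing $y$ and meeting the support of $f$ has side at least $\|y\|_\infty/2$. Using the zero polynomial gives $f^\sharp(y)\le C\|f\|_{L^1}\|y\|_\infty^{-2d}$, which is integrable on this region. ∎

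## B. Proof of Theorem 4.1

*Proof.* **The algorithm returns signs.** Let $x\in P$, and let $R$ be its cube of level $J$. If $x\in Q^+$, then $b(Q)\le x\cdot e_1<b(R)$. So every correction $\lambda_Q$ that affects $x$ is made before $R$ is visited, and these are the only changes to $z_x$ before that visit.

By (3) and Lemma A.2, $|z_x|\le1$ when $R$ is visited. Afterwards $z_x$ is changed only by reduction or rounding, so it stays in $[-1,1]$. By induction on the visits, all steps are well defined. Each point either leaves the sets $O_Q$ with value $\pm1$ or is rounded at the end.

**Decomposition of the error.** Let $\sigma_Q$ be the total change made on $I_Q$ during the visit to $Q$, and let $\sigma_*$ be the final rounding. Set $\sigma_Q=\lambda_Q=0$ for cubes that are not visited. Then
$$\varepsilon=\sigma_*+\sum_Q(\sigma_Q+\lambda_Q),$$
and each $\sigma_Q+\lambda_Q$ annihilates $\mathcal P$.

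Fix $f$ with $\mathcal V(f)<\infty$. Let $\Pi_Q$ be the $L^2(Q)$-orthogonal projection onto $\mathcal P$, and put $p_Q=\Pi_Qf$. We obtain
$$\varepsilon(f)=\sigma_*(p_{Q_0})+\underbrace{\sigma_*(f-p_{Q_0})+\sum_Q\sigma_Q(f-p_Q)}_{E_1}+\underbrace{\sum_Q\lambda_Q(f-p_Q)}_{E_2}.\tag{8}$$

Expansion in an orthonormal basis and scaling give $\sup_{Q^*}|\Pi_Qg|\le C|Q|^{-1}\int_Q|g|$. As $\|\sigma_*\|\le M$, the first term of (8) is at most $C\|f\|_\infty$ in absolute value. Applying the same bound to $g=f-p$, for $p\in\mathcal P$, gives
$$\sup_R|p_R-p_{R'}|\le C\omega_R\tag{9}$$
whenever $R'$ is the parent $\hat R$ or the backward neighbour $R-\ell(R)e_1$. Applying it to $g=f-f(x)$ shows that $p_R(x)\to f(x)$ as $R\ni x$ shrinks. Thus, for $x\in Q$,
$$f(x)-p_Q(x)=\sum_{R:\ x\in R\subsetneq Q}(p_R-p_{\hat R})(x).\tag{10}$$

**The term $E_1$.** Insert (10) and group the terms by $R$, level by level. This is legitimate because there are finitely many points and visited cubes. We get
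$$E_1=\sum_{R\subsetneq Q_0}\tau_R(p_R-p_{\hat R}),\qquad\tau_R=\Big(\sigma_*+\sum_{Q\supsetneq R}\sigma_Q\Big)\Big|_R.$$

If $R$ is occupied and has level at most $J$, then $\tau_R$ is supported on $O_R$. Its value at $x$ is the final value of $z_x$ minus its value just after the visit to $R$.

If $R$ is occupied and has level greater than $J$, then it is bad and contains a single point. The value of $\tau_R$ there is the final value minus the value just before that point's level-$J$ cube was visited.

All these values lie in $[-1,1]$. Hence $\|\tau_R\|\le2M$, and $\tau_R=0$ unless $R$ is bad. By (9) and Lemmas A.3 and A.4,
$$|E_1|\le C\sum_{R\text{ bad}}\omega_R\le C\int f^\sharp.$$

**The term $E_2$.** On $Q^+$, write $f-p_Q=(f-p_{Q^+})+(p_{Q^+}-p_Q)$. Then (9) and (10) give
$$|E_2|\le C\sum_Ra_R\omega_R,\qquad a_R=\sum_{Q:\ Q^+\supseteq R}|\lambda_Q|(R).$$
We check the hypothesis of Lemma A.4. For any finite positive measure $\lambda$ and dyadic cube $B$, summing level by level gives
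$$\sum_{R\subseteq B}\lambda(R)|R|\le2\lambda(B)|B|.\tag{11}$$
Fix a dyadic $S\subseteq Q_0$. A cube $Q$ contributes to $\sum_{R\subseteq S}a_R|R|$ only if $Q^+\supseteq S$ or $Q^+\subsetneq S$.

By (3), (11) and Lemma A.2, the cubes with $Q^+\supseteq S$ contribute at most $2(1+qAM)|S|$ in total.

A cube with $Q^+\subsetneq S$ contributes at most $2AM|Q|$, by (11). It lies in $S$ or in $S-\ell(S)e_1$. If its contribution is nonzero, then it is good and $I_Q\ne\emptyset$, so it has a bad child. That child has volume $2^{-d}|Q|$, and distinct cubes have distinct children. By Lemma A.3, these cubes contribute at most $C|S|$ in total.

Lemma A.4 now gives $|E_2|\le C\int f^\sharp$. Substituting the three bounds in (8) proves the theorem. ∎

## C. Proofs of Proposition 5.3 and Theorem 5.4

*Proof of Proposition 5.3.* Partition $[0,n)$ into consecutive intervals of lengths $n\pi(K)$. Let $u$ be uniform on $[0,1)$, and let $n_K$ count the points of $u+\{0,\dots,n-1\}$ in the interval of $K$. Then
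$$\sum_Kn_K=n,\qquad\mathbb E\,n_K=n\pi(K),\qquad|n_K-n\pi(K)|\le1.$$
If $n_K\ge1$, choose $n_K$ points for $\pi(\cdot\,|K)$ by Theorem 5.1. Let $S_K$ be the sum of the Dirac masses chosen for $K$, minus $n\pi|_K$. By (6), translated to $K$, and the bound $\sup_K|f|\le C\|f\|_{H^d(K)}$,
$$|S_K(f)|\le Ce_K\|f\|_{H^d(K)},\qquad e_K=\begin{cases}1,&n_K\ge1,\\ n\pi(K),&n_K=0.\end{cases}$$
We have $e_K\le1$ and $\mathbb P(n_K\ge1)\le n\pi(K)$, so $\mathbb E\,e_K^2\le2\theta_K$. Choose $u$ for which $\sum_Kw_K^2e_K^2\le2\sum_Kw_K^2\theta_K$. Cauchy–Schwarz gives
$$n|\mu_n(f)-\pi(f)|\le\sum_K|S_K(f)|\le C\Big(\sum_Kw_K^2\theta_K\Big)^{1/2}\|f\|_{\mathcal H_k}.$$
The same use of Cauchy–Schwarz, with $\pi(K)^2\le\theta_K$, shows that $f$ is $\pi$-integrable. The last assertion of the proposition follows from $\sum_K\|f\|_{H^d(K)}^2\le\|f\|_{H^d(\mathbb R^d)}^2$. ∎

*Proof of Theorem 5.4.* Constants may now depend on $k$ and $\pi$. For $K=a+[0,1)^d$, the tail bound gives $\theta_K\le\min\{1,Cne^{-c_2\|a\|}\}$. Splitting the sum at $\|a\|=2c_2^{-1}\log n$ gives, for fixed $b\ge0$ and $t>0$,
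$$\sum_K(1+\|a\|)^b\,\theta_K^t\le C_{b,t}(\log n)^{b+d}.\tag{12}$$

For part 1, apply Proposition 5.3 with constant weights, and use (12).

For part 2, let $Z=\sum_K\theta_K^{1/2}$ and $w_K^2=A_k^2Z\theta_K^{-1/2}$. These weights are admissible by (4). Moreover $\sum_Kw_K^2\theta_K=A_k^2Z^2$, and $Z\le C(\log n)^d$ by (12).

For part 3, the Gaussian RKHS embeds continuously in $H^{d+1}(\mathbb R^d)$. For $f$ as in (1), Leibniz's rule gives
$$\|f\|_{H^d(K)}\le C(1+\|a\|)^m\|g\|_{H^{d+1}(K)}.$$
So the weights $w_K=C(1+\|a\|)^m$ are admissible for $k_\pi$. The Stein identity holds because $ge^{-U}$ and its first derivatives are integrable. Apply Proposition 5.3 and (12) with $b=2m$. ∎

## D. Proof of Proposition 5.5

*Proof.* Write $S=\sum_i\delta_{x_i}-n\pi$.

**Part 1.** Fix smooth functions $\varphi,\psi$ with values in $[0,1]$. Take $\varphi$ supported in $(0,1)^d$ and equal to $1$ on the middle cube $[1/4,3/4]^d$. Take $\psi\ne0$ supported in the middle cube.

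Let $n\pi(K)\ge1$. Divide $K$ into cubes $B$ of side $r$, where $1/r=\lceil(2\Lambda n\pi(K))^{1/d}\rceil$. On $K$, the density of $n\pi$ lies between $2^{-d-1}\Lambda^{-2}r^{-d}$ and $r^{-d}/2$. Define $f_B$ as follows.

- If the middle cube of $B$ contains some $x_i$, let $f_B$ be $\varphi$ rescaled to $B$. Then $S(f_B)\ge1-\frac12$.
- Otherwise let $f_B$ be $-\psi$ rescaled to $B$. Then $S(f_B)\ge2^{-d-1}\Lambda^{-2}\int\psi$.

The function $f_K=r^d\sum_Bf_B$ is supported inside $K$. Its derivatives of order at most $d$ are bounded by $C$, and $S(f_K)\ge c_{d,\Lambda}$. Summing over the $T_n$ cubes gives a function $f$ with $S(f)\ge c_{d,\Lambda}T_n$ and $\|f\|_{H^d(\mathbb R^d)}\le C\sqrt{T_n}$. The norms of $\mathcal H_k$ and $H^d(\mathbb R^d)$ are equivalent, so the claim follows.

**Part 2.** Let $g=k(0,\cdot)$. Differentiating $k(y,\cdot)$ at $y=0$ shows that $pg\in\mathcal H_k$ for every polynomial $p$. Put
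$$f_0(x)=\|x\|^2\|x-e_1\|^2g(x),\qquad f_1(x)=h(x\cdot e_1)\,g(x).$$
Choose the cubic $h$ by Hermite interpolation so that $f_1(0)=0$, $f_1(e_1)=1$, and $\partial_1f_1$ vanishes at both points. The other first derivatives vanish there by symmetry.

We have $\operatorname{dist}(f_1(x),\mathbb Z)\le C_{k,d}f_0(x)$ for all $x$. Near $0$ and $e_1$, this follows from Taylor's formula. For large $\|x\|$, it follows by comparing degrees. On the remaining compact set, $f_0$ is bounded below by a positive constant.

Since $\pi(f_0)=0$ and $\pi(f_1)=t$,
$$\operatorname{dist}(nt,\mathbb Z)\le|S(f_1)|+\sum_i\operatorname{dist}(f_1(x_i),\mathbb Z)\le|S(f_1)|+C_{k,d}\,S(f_0)\le C'_{k,d}\,n\,\mathrm{MMD}(\pi,\mu_n).\qquad∎$$
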